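\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\trace}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lW}{\lambda_{\bm{W}}}
\newcommand{\lH}{\lambda_{\bm{H}}}
\newcommand{\lb}{\lambda_{\bm{b}}}

\numberwithin{equation}{section}

\title{A Short Proof of the Strict Saddle Property of\\ Unconstrained Feature Models with $d=K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unconstrained feature models are a standard setting for the study of neural collapse. Gu and Shen proved that, when the feature dimension $d$ equals the number of classes $K$, each critical point of the cross-entropy model and of the mean squared error model either is a global minimizer or has a direction of negative curvature. We give one short, self-contained proof for both models, valid for every convex $C^2$ loss. It uses no singular values, no nuclear norm and no case distinction on ranks. The dimension enters only through the linear dependence of $K+1$ vectors in $\R^K$. For the cross-entropy loss the argument also covers $d=K-1$.
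\end{abstract}

\section{Introduction}

Suppose that $N=nK$ training samples are divided equally among $K$ classes. An unconstrained feature model treats the last-layer feature $\bm{h}_{k,j}\in\R^d$ of sample $j$ in class $k$ as a free variable, together with a classifier $\bm{W}\in\R^{K\times d}$ and a bias $\bm{b}\in\R^K$. Let $\bm{H}\in\R^{d\times N}$ have the features as its columns, and let $\bm{Y}\in\R^{K\times N}$ hold the corresponding one-hot labels $\bm{y}_k$. The output of the model is $\bm{R}=\bm{W}\bm{H}+\bm{b}\bm{1}_N^\top$, with columns $\bm{r}_{k,j}=\bm{W}\bm{h}_{k,j}+\bm{b}$. Its cross-entropy loss and its mean squared error loss are
\begin{equation}\label{losses}
g^{C}(\bm{R})=\frac1N\sum_{k=1}^K\sum_{j=1}^n\left(\log\sum_{l=1}^K\exp\left(\bm{y}_l^\top\bm{r}_{k,j}\right)-\bm{y}_k^\top\bm{r}_{k,j}\right),
\qquad
g^{M}(\bm{R})=\frac{1}{2N}\|\bm{R}-\bm{Y}\|_F^2 .
\end{equation}
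Adding weight decay with parameters $\lW,\lH,\lb>0$ gives the objectives
\begin{align}
f^{C}(\bm{W},\bm{H},\bm{b})&=g^{C}(\bm{W}\bm{H}+\bm{b}\bm{1}_N^\top)+\frac{\lW}{2}\|\bm{W}\|_F^2+\frac{\lH}{2}\|\bm{H}\|_F^2+\frac{\lb}{2}\|\bm{b}\|_2^2,\label{ce}\\
f^{M}(\bm{W},\bm{H},\bm{b})&=g^{M}(\bm{W}\bm{H}+\bm{b}\bm{1}_N^\top)+\frac{\lW}{2}\|\bm{W}\|_F^2+\frac{\lH}{2}\|\bm{H}\|_F^2+\frac{\lb}{2}\|\bm{b}\|_2^2.\label{mse}
\end{align}
For $d>K$, the landscape of \eqref{ce} was determined by Zhu et al.\ \cite{Zhu} and that of \eqref{mse} by Zhou et al.\ \cite{Zhou}. Gu and Shen \cite{GuShen} settled the conjectured case $d=K$. This paper gives a simpler proof of their two theorems, which includes $d>K$ at no extra cost.

\begin{theorem}\label{thmce}
Let $d\ge K$. The cross-entropy objective \eqref{ce} has the following properties.
\begin{enumerate}
\item All local minimizers of $f^C$ are global.
\item At each critical point other than a local minimizer, there is a direction $\bm{\Delta}$ with $\nabla^2f^C[\bm{\Delta},\bm{\Delta}]<0$. Equivalently, the Hessian there has a strictly negative eigenvalue.
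\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmmse}
Let $d\ge K$. The mean squared error objective \eqref{mse} has the following properties.
\begin{enumerate}
\item All local minimizers of $f^M$ are global.
\item At each critical point other than a local minimizer, there is a direction $\bm{\Delta}$ with $\nabla^2f^M[\bm{\Delta},\bm{\Delta}]<0$. Equivalently, the Hessian there has a strictly negative eigenvalue.
\end{enumerate}
\end{theorem}

In spelling out what negative curvature means, the statements in \cite{GuShen} also call the Hessian ``non-degenerate''. What is proved there is exactly the second property above. The word has to be understood in that sense, because the Hessian need not be invertible.

\begin{proposition}\label{propsing}
Let $d=K=4$, $n=1$ and $\lW=\lH=1/8$. Each of $f^C$ and $f^M$ has a critical point that is not a local minimizer and at which the Hessian is singular.
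\end{proposition}

The models \eqref{ce} and \eqref{mse} serve to explain neural collapse, the symmetric arrangement of last-layer features and classifiers observed in \cite{Papyan}. Their global minimizers are described in \cite{Zhu,Zhou}. By Theorems \ref{thmce} and \ref{thmmse}, $K$ feature dimensions are enough for every second-order critical point to be one of these minimizers.

Earlier proofs compare the largest singular value of the loss gradient with $\sqrt{\lW\lH}$. At or below this threshold, Gu and Shen \cite{GuShen} quote a global optimality criterion from \cite{Zhu}. Above it they need a null vector of $\bm{W}$. They obtain one from a rank bound for the cross-entropy loss, and from a separate, longer analysis of the singular value decompositions of $\bm{W}$ and $\bm{Y}-\bm{b}\bm{1}_N^\top$ for the mean squared error loss.

For general convex losses, the closest work is that of Ciliberto, Stamos and Pontil \cite{CSP}, which predates these models. They establish the same dichotomy for factorizations without a bias whose inner dimension is at least the smaller side of the product. Their argument describes the critical points through singular vectors of the loss gradient, derives an optimality criterion from the subdifferential of the nuclear norm, and escapes from rank-deficient points along a singular pair; full-rank points need a further step. Ouyang, Pong and Yue \cite[Theorem 1.3]{OPY} obtain the bias-free statement for strongly convex losses as one case of a sharp result, using simultaneous singular value decompositions. See also \cite[Section 2.2]{MZ}. The validity of the dichotomy for general convex losses is therefore not our contribution.

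Our contribution is a proof that needs neither the threshold, nor the auxiliary nuclear norm problem, nor a description of the critical points. Any point with a smaller objective value supplies a pair of vectors on which a certain quadratic form is negative. One linear dependence relation then produces the required null vector, through the single identity \eqref{key}. Two ingredients are borrowed. The matrix of the quadratic form is the usual dual certificate of the Burer--Monteiro method \cite{BM,JBAS}. The rank-one perturbation along a null vector comes from the same literature \cite{BMP,JBAS} and is also used in \cite{CSP,Zhu,GuShen}. The proof below does not rely on any result from these papers.

\section{Notation}

Bold capitals stand for matrices and bold lower-case letters for column vectors. The $i$-th column of $\bm{U}$ is $\bm{u}_i$, and the $i$-th entry of $\bm{a}$ is $a_i$. We write $\bm{I}_K$ for the identity matrix, $\bm{1}_K$ for the vector of $K$ ones and $\|\cdot\|_2$ for the Euclidean norm. The inner product $\langle\bm{A},\bm{B}\rangle=\trace(\bm{A}^\top\bm{B})$ induces the Frobenius norm $\|\cdot\|_F$, and gradients are taken with respect to it. For a $C^2$ function $f$, the number $\nabla^2f(\bm{X})[\bm{\Delta},\bm{\Delta}]$ is the second derivative of $t\mapsto f(\bm{X}+t\bm{\Delta})$ at $t=0$.

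\section{Proof of Theorems \ref{thmce} and \ref{thmmse}}

Both losses in \eqref{losses} are smooth and convex, since the log-sum-exp function and the squared norm are. So let $g:\R^{K\times N}\to\R$ be any convex $C^2$ function, and put
\[
f(\bm{W},\bm{H},\bm{b})=g(\bm{W}\bm{H}+\bm{b}\bm{1}_N^\top)+\frac{\lW}{2}\|\bm{W}\|_F^2+\frac{\lH}{2}\|\bm{H}\|_F^2+\frac{\lb}{2}\|\bm{b}\|_2^2 .
\]
Fix a critical point $(\bm{W},\bm{H},\bm{b})$ of $f$. With $\bm{R}=\bm{W}\bm{H}+\bm{b}\bm{1}_N^\top$ and $\bm{G}=\nabla g(\bm{R})$, this means that
\begin{equation}\label{crit}
\bm{G}\bm{H}^\top+\lW\bm{W}=\bm{0},\qquad
\bm{G}^\top\bm{W}+\lH\bm{H}^\top=\bm{0},\qquad
\bm{G}\bm{1}_N+\lb\bm{b}=\bm{0}.
\end{equation}
For $\bm{E}\in\R^{K\times N}$, $\bm{u}\in\R^K$ and $\bm{v}\in\R^N$, define
\[
D(\bm{E})=g(\bm{R}+\bm{E})-g(\bm{R})-\langle\bm{G},\bm{E}\rangle,
\qquad
q(\bm{u},\bm{v})=\bm{u}^\top\bm{G}\bm{v}+\frac{\lW}{2}\|\bm{u}\|_2^2+\frac{\lH}{2}\|\bm{v}\|_2^2 .
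\]
Convexity of $g$ gives $D\ge0$, and differentiability gives $D(\bm{E})=o(\|\bm{E}\|_F)$ as $\bm{E}\to\bm{0}$.

\begin{lemma}\label{lem}
For all $\bm{U}\in\R^{K\times d}$, $\bm{V}\in\R^{N\times d}$ and $\bm{c}\in\R^K$,
\begin{equation}\label{expand}
f(\bm{W}+\bm{U},\bm{H}+\bm{V}^\top,\bm{b}+\bm{c})-f(\bm{W},\bm{H},\bm{b})
=\sum_{i=1}^d q(\bm{u}_i,\bm{v}_i)+\frac{\lb}{2}\|\bm{c}\|_2^2+D(\bm{E}),
\end{equation}
where $\bm{E}=\bm{U}\bm{H}+\bm{W}\bm{V}^\top+\bm{c}\bm{1}_N^\top+\bm{U}\bm{V}^\top$. For all $\bm{u}\in\R^K$, $\bm{v}\in\R^N$ and $\bm{a}\in\R^d$,
\begin{equation}\label{shift}
q(\bm{u},\bm{v})=q(\bm{u}-\bm{W}\bm{a},\,\bm{v}-\bm{H}^\top\bm{a}).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{expand} the output changes by $\bm{E}$, so the loss changes by $\langle\bm{G},\bm{E}\rangle+D(\bm{E})$. Expand the three squared norms in $f$. The terms linear in $(\bm{U},\bm{V},\bm{c})$ cancel those of $\langle\bm{G},\bm{E}\rangle$ by \eqref{crit}. What remains is the right side of \eqref{expand}, because $\langle\bm{G},\bm{U}\bm{V}^\top\rangle=\sum_i\bm{u}_i^\top\bm{G}\bm{v}_i$.

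The gradient $\nabla q(\bm{u},\bm{v})=(\bm{G}\bm{v}+\lW\bm{u},\,\bm{G}^\top\bm{u}+\lH\bm{v})$ vanishes at $(\bm{W}\bm{a},\bm{H}^\top\bm{a})$ by \eqref{crit}. This vector therefore lies in the kernel of the symmetric matrix of the quadratic form $q$, which gives \eqref{shift}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmce} and \ref{thmmse}]
Suppose that the critical point $(\bm{W},\bm{H},\bm{b})$ is not a global minimizer. Then \eqref{expand} is negative for some $(\bm{U},\bm{V},\bm{c})$. Its last two terms are nonnegative, so there is a pair $(\bm{u},\bm{v})$ with $q(\bm{u},\bm{v})<0$.

The vector $\bm{u}$ and the columns of $\bm{W}$ are $d+1>K$ vectors in $\R^K$. Hence $\bm{W}\bm{a}=s\bm{u}$ for some $\bm{a}\in\R^d$ and $s\in\R$, not both zero. Applying \eqref{shift} to $(s\bm{u},s\bm{v})$ gives
\begin{equation}\label{key}
s^2q(\bm{u},\bm{v})=q(\bm{0},\,s\bm{v}-\bm{H}^\top\bm{a})=\frac{\lH}{2}\|s\bm{v}-\bm{H}^\top\bm{a}\|_2^2 .
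\end{equation}
Since $q(\bm{u},\bm{v})<0$, both sides must vanish. Thus $s=0$, $\bm{H}^\top\bm{a}=\bm{0}$, $\bm{W}\bm{a}=\bm{0}$ and $\bm{a}\neq\bm{0}$. Rescale $\bm{a}$ to unit length.

Now take $\bm{U}=t\bm{u}\bm{a}^\top$, $\bm{V}=t\bm{v}\bm{a}^\top$ and $\bm{c}=\bm{0}$ in \eqref{expand}. Then $\bm{E}=t^2\bm{u}\bm{v}^\top$ and $q(\bm{u}_i,\bm{v}_i)=t^2a_i^2\,q(\bm{u},\bm{v})$, so
\begin{equation}\label{descent}
f(\bm{W}+t\bm{u}\bm{a}^\top,\bm{H}+t\bm{a}\bm{v}^\top,\bm{b})-f(\bm{W},\bm{H},\bm{b})=t^2q(\bm{u},\bm{v})+o(t^2)\qquad\text{as }t\to0.
\end{equation}
Therefore the point is not a local minimizer, and $\bm{\Delta}=(\bm{u}\bm{a}^\top,\bm{a}\bm{v}^\top,\bm{0})$ satisfies
\[
\nabla^2f(\bm{W},\bm{H},\bm{b})[\bm{\Delta},\bm{\Delta}]=2q(\bm{u},\bm{v})<0 .
\]
This holds at every critical point that is not a global minimizer. Since local minimizers are critical points, both properties follow.
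\end{proof}

\begin{remark}
Theorem \ref{thmce} also holds for $d=K-1\ge1$. Adding a multiple of $\bm{1}_K$ to a column of $\bm{R}$ does not change $g^C$, so $\bm{1}_K^\top\bm{G}=\bm{0}$, an identity also used in \cite{GuShen}. By \eqref{crit}, the columns of $\bm{W}$ lie in the hyperplane $\bm{1}_K^\perp$. Projecting $\bm{u}$ orthogonally onto this hyperplane preserves $\bm{u}^\top\bm{G}\bm{v}$ and does not increase $\|\bm{u}\|_2$, so $q(\bm{u},\bm{v})$ stays negative. The $d+1=K$ vectors in the proof then lie in a space of dimension $K-1$. They are again dependent, and the rest is unchanged.
\end{remark}

\section{Proof of Proposition \ref{propsing}}

The example in this section concerns only the wording of the statements in \cite{GuShen} and is not needed for the theorems.

\begin{proof}[Proof of Proposition \ref{propsing}]
Here $N=4$ and $\bm{Y}=\bm{I}_4$. Let $\bm{p}=(1,1,-1,-1)^\top$ and $\bm{z}=(1,-1,0,0)^\top$, so that $\bm{p}$, $\bm{z}$ and $\bm{1}_4$ are mutually orthogonal. For a unit vector $\bm{e}\in\R^4$, set
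\[
\bm{W}=\sqrt{\tau}\,\bm{p}\bm{e}^\top,\qquad \bm{H}=\bm{W}^\top,\qquad \bm{b}=\beta\bm{1}_4,
\]
where $\tanh\tau=1/2$ and $\beta=0$ for $f^C$, while $\tau=1/8$ and $\beta=1/(4+4\lb)$ for $f^M$. Then $\bm{R}=\tau\bm{p}\bm{p}^\top+\beta\bm{1}_4\bm{1}_4^\top$. For $f^M$ we have $\bm{G}=(\bm{R}-\bm{I}_4)/4$. For $f^C$ we have $\bm{G}=(\bm{S}-\bm{I}_4)/4$, where the columnwise softmax $\bm{S}$ of $\bm{R}$ has entries $(1+p_ip_j\tanh\tau)/4$. In both cases
\[
\bm{G}=\frac14\left(\frac18\bm{p}\bm{p}^\top+\gamma\bm{1}_4\bm{1}_4^\top-\bm{I}_4\right),
\]
with $\gamma=1/4$ for $f^C$ and $\gamma=\beta$ for $f^M$. This matrix is symmetric and satisfies
\[
\bm{G}\bm{p}=-\tfrac18\bm{p},\qquad \bm{G}\bm{1}_4=-\lb\bm{b},\qquad \bm{G}\bm{z}=-\tfrac14\bm{z}.
\]

The first two equations give \eqref{crit} for every unit vector $\bm{e}$. Moving $\bm{e}$ along a great circle thus traces a curve of critical points, and its nonzero velocity lies in the kernel of the Hessian. The third equation gives $q(\bm{z},\bm{z})=-1/4$. Any unit vector $\bm{a}$ orthogonal to $\bm{e}$ satisfies $\bm{W}\bm{a}=\bm{H}^\top\bm{a}=\bm{0}$, so \eqref{descent} holds with $\bm{u}=\bm{v}=\bm{z}$. Hence the point is not a local minimizer.
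\end{proof}

\begin{thebibliography}{10}

\bibitem{BMP}
F.~Bach, J.~Mairal, and J.~Ponce.
\newblock Convex sparse matrix factorizations.
\newblock arXiv:0812.1869, 2008.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro.
\newblock A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
\newblock {\em Mathematical Programming}, 95(2):329--357, 2003.

\bibitem{CSP}
C.~Ciliberto, D.~Stamos, and M.~Pontil.
\newblock Reexamining low rank matrix factorization for trace norm regularization.
\newblock arXiv:1706.08934, 2017.

\bibitem{GuShen}
S.~Gu and Y.~Shen.
\newblock Geometric analysis of unconstrained feature models with $d=K$.
\newblock arXiv:2407.10702, 2024.

\bibitem{JBAS}
M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre.
\newblock Low-rank optimization on the cone of positive semidefinite matrices.
\newblock {\em SIAM Journal on Optimization}, 20(5):2327--2351, 2010.

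\bibitem{MZ}
A.~D. McRae and R.~Y. Zhang.
\newblock Sharp recovery and landscape guarantees for the nonconvex matrix LASSO.
\newblock arXiv:2604.19381, 2026.

\bibitem{OPY}
W.~Ouyang, T.~K. Pong, and M.-C. Yue.
\newblock Burer--Monteiro factorizability of nuclear norm regularized optimization.
\newblock arXiv:2505.00349, 2025; version of December 2026.

\bibitem{Papyan}
V.~Papyan, X.~Y. Han, and D.~L. Donoho.
\newblock Prevalence of neural collapse during the terminal phase of deep learning training.
\newblock {\em Proceedings of the National Academy of Sciences}, 117(40):24652--24663, 2020.

\bibitem{Zhou}
J.~Zhou, X.~Li, T.~Ding, C.~You, Q.~Qu, and Z.~Zhu.
\newblock On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features.
\newblock In {\em International Conference on Machine Learning}, 2022. arXiv:2203.01238.

\bibitem{Zhu}
Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu.
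\newblock A geometric analysis of neural collapse with unconstrained features.
\newblock In {\em Advances in Neural Information Processing Systems 34}, 2021. arXiv:2105.02375.

\end{thebibliography}

\end{document}
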